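\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Hc}{\mathcal H^{c}_{sup}}
\newcommand{\Hx}{\mathcal H^{\chi}_{inf}}
\newcommand{\Fc}{\mathcal F^{c}_{inf}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{A Zero-Sum Impulse Controls Game with Indivisible Lots:\\ Sharp Error Bounds for the New HJBI QVI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a deterministic zero-sum impulse game, El Asri, Lalioui and Mazid proposed a new Hamilton-Jacobi-Bellman-Isaacs (HJBI) quasi-variational inequality (QVI), in which a gradient constraint replaces the obstacle of the maximizer. Their hypotheses force the maximizer to act in indivisible lots. We determine the accuracy of the replacement when the lots lie in $h\Z^n$ and are priced by a norm. We assume that the minimizer's cost has economies of scale and that the data are Lipschitz under dilations, for instance constant outside a ball. The new QVI then has a unique bounded continuous solution, and both value functions converge to it locally uniformly at an explicit rate $\omega(h)$. For every norm, one fixed game attains this rate for all small $h$. For the Euclidean norm and $n\ge2$ the rate is $h^{2/3}$, and no other gradient constraint, even one depending on $h$, has a better worst-case order. The two value functions differ from each other by only $O(h)$, and this order is also attained. Neither extra assumption can be dropped.
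\end{abstract}

\section{Introduction}

Since Elliott and Kalton \cite{EK} and Evans and Souganidis \cite{ES}, the usual way to show that a differential game has a value has been to identify its lower and upper value functions with the unique viscosity solution of an Isaacs equation. For impulse controls this equation is a quasi-variational inequality; see Barles \cite{B85} for one player and Yong \cite{Y94} for a game with one impulsive player.

In the game considered here both players use impulses. A maximizer chooses $\bu=(\tau_m,\xi_m)_{m\ge1}$ with $\xi_m\in U$, and a minimizer chooses $\bv=(\rho_k,\eta_k)_{k\ge1}$ with $\eta_k\in V$. The state and the payoff are
\begin{align*}
y(t)&=x+\int_0^t b(y(s))\,ds+\sideset{}{'}\sum_{\tau_m\le t}\xi_m+\sum_{\rho_k\le t}\eta_k,\\
J(x;\bu,\bv)&=\int_0^\infty e^{-\lambda t}f(y(t))\,dt-\sideset{}{'}\sum_m e^{-\lambda\tau_m}c(\xi_m)+\sum_k e^{-\lambda\rho_k}\chi(\eta_k).
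\end{align*}
The prime means that an impulse of the maximizer is discarded if the minimizer acts at the same instant.

Cosso \cite{C13} treated a stochastic version in finite horizon, assuming that $V\subset U$ and that $c(\xi_1+\eta+\xi_2)$ stays below $c(\xi_1)-\chi(\eta)+c(\xi_2)$ by a positive margin. Further results, under other hypotheses or rules of play, are due to El Asri and Mazid \cite{EM}, Azimzadeh \cite{A} and Perninge \cite{P}. Taking $\xi_1=\xi_2=\eta$ shows that no proportional cost meets Cosso's condition. El Asri, Lalioui and Mazid \cite{ELM} addressed exactly such costs. Starting from the classic HJBI QVI
\begin{equation}\label{classic}
\max\bigl\{\min[\lambda v-b\cdot Dv-f,\ v-\Hc v],\ v-\Hx v\bigr\}=0,
\end{equation}
where $\Hc v(x)=\sup_{\xi\in U}[v(x+\xi)-c(\xi)]$ and $\Hx v(x)=\inf_{\eta\in V}[v(x+\eta)+\chi(\eta)]$, they introduced the new HJBI QVI
\begin{equation}\label{new}
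\max\bigl\{\min[\lambda v-b\cdot Dv-f,\ \Fc(Dv)],\ v-\Hx v\bigr\}=0,
\end{equation}
where $\Fc(p)=\inf_{\xi\in U}[c(\xi)-p\cdot\xi]$. They trace this differential term to Barles and to El Farouq. Their main statement is that the game has a value, and that this value is the unique solution of \eqref{new}.

A cost that is proportional and bounded away from zero cannot be defined on a cone, so there is a smallest lot along each ray. If $U\cup\{0\}$ is closed and the maximizer can push in all directions, it is a lattice (Lemma \ref{lattice}). We therefore take $U=h\Z^n\setminus\{0\}$ and let $c$ be a norm, possibly asymmetric. Equation \eqref{new} turns out not to depend on $h$, whereas the value functions $V_h^\pm$ do. Our examples show that Theorems 4--7 and Corollary 1 of \cite{ELM} fail as stated; for Theorem 4, the difficulty is that the proof lets $k\to0$ while using $k\xi\in U$. The question is how close to true these statements can be made.

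We answer it under one additional assumption, \textbf{H3}: the cost $\chi$ has economies of scale, and $b,f$ are Lipschitz under dilations. No inequality between $c$ and $\chi$ is imposed. Put $c^\circ(p)=\max\{p\cdot\xi:c(\xi)\le1\}$ and
\begin{equation}\label{omega}
\omega(h)=\max_{c^\circ(p)=1}\ \inf_{k\in\Z^n\setminus\{0\}}\Bigl[h\,c(k)+1-\frac{p\cdot k}{c(k)}\Bigr].
\end{equation}
The bracket adds the size of a lot to its inefficiency for the slope $p$. We prove the following.
\begin{itemize}
\item[(i)] The new QVI has a unique bounded continuous solution $W$, and for small $h$ we have $0\le W-V_h^\pm\le C(1+|x|)\,\omega(h)$ (Theorem \ref{rate}).
\item[(ii)] For every norm $c$ and every minimizer's cost as above, there is a game, independent of $h$, in which the error is at least $\omega(h)/C$ on a fixed compact set, in the supremum norm, for all small $h$ (Theorem \ref{lower}). For the $\ell^q$ norm with $n\ge2$, the order of $\omega(h)$ is $h^{q/(q+1)}$ if $1<q\le2$ and $h^{2/3}$ if $2\le q<\infty$. The exponents thus fill $(\frac12,\frac23]$.
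\item[(iii)] When $\omega$ has the order of a power of $h$, no function of $Dv$ put in place of $\Fc(Dv)$ has a better worst-case order, even if it depends on $h$ (Theorem \ref{nogo}).
\item[(iv)] $|V_h^+-V_h^-|\le Ch$ for every norm (Theorem \ref{gap}). For the $\ell^q$ norms, a fixed game has a gap of at least $h$ whenever $1/h$ is an integer (Theorem \ref{gaplower}).
\end{itemize}
For Euclidean costs with $n\ge2$, the game is therefore much closer to having a value than the new QVI is to describing it. If either half of \textbf{H3} is removed, uniqueness for \eqref{new} can fail and the gap need not tend to zero.

We know of no earlier error bound for the passage from \eqref{classic} to \eqref{new}. The closest quantitative results known to us concern one controller and other small parameters: a vanishing fixed cost \cite{AMS} and penalization \cite{RZ}. Several of our tools are borrowed. Doubling of variables for error estimates is due to Crandall and Lions \cite{CL}. Dilation is a classical way of obtaining strict comparison, as for star-shaped fronts \cite{BSS}. The balance between the length and the direction of lattice vectors is familiar from wide-stencil schemes \cite{O}, and our penalization by a lattice gauge is akin to the graph cones of \cite{BCR}.

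Section 2 fixes the setting and evaluates $\omega$. Section 3 connects the game with the classic QVI. Section 4 contains the upper bounds, and Section 5 the lower bounds and examples.

\section{Assumptions and Setting of the Problem}

\subsection{Assumptions}

Let $\lambda>0$ and let $U,V$ be nonempty subsets of $\R^n\setminus\{0\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm, and $\osc w=\sup w-\inf w$. The first two assumptions are those of \cite{ELM}.
\begin{itemize}
\item[\textbf{H1}] The functions $b$ and $f$ are bounded and Lipschitz, with constants $C_b$ and $C_f$. We have $\inf_Uc>0$ and $\chi_0:=\inf_V\chi>0$. A nonzero sum of two elements of $U$ (of $V$) lies in $U$ (in $V$), and $c$ is subadditive ($\chi$ is strictly subadditive) on such sums.
\item[\textbf{H2}] If $k>0$ and $\xi,k\xi\in U$, then $c(k\xi)\le kc(\xi)$.
\end{itemize}
A \emph{norm} will mean a sublinear function on $\R^n$ that is positive away from $0$. Symmetry is not required.

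\begin{lemma}\label{lattice}
Assume \textbf{H1} and \textbf{H2}. If $U\cup\{0\}$ is closed and lies in no half-space $\{p\cdot\xi\ge0\}$ with $p\ne0$, then it is a lattice of rank $n$, and $c$ is the restriction of a norm.
\end{lemma}

\begin{proof}
Using \textbf{H2} with $k$ and $1/k$ gives $c(k\xi)=kc(\xi)$. The convex cone generated by $U$ is $\R^n$, so for $\xi\in U$ we can write $-\xi=\sum a_i\xi_i$ with $a_i\ge0$ and $\xi_i\in U$. By Dirichlet's theorem there are integers $q\ge1$ and $m_i\ge0$ with all $|qa_i-m_i|$ arbitrarily small. Then $(q-1)\xi+\sum m_i\xi_i$ is arbitrarily close to $-\xi$. Hence $U\cup\{0\}$ is a closed subgroup. It contains no line, because $\inf_Uc>0$, so it is a lattice.

With $c(0)=0$, the function $c$ extends by homogeneity to the rational span, where it is Lipschitz, and then to a sublinear function on $\R^n$. Every ray from the origin has nonzero lattice points arbitrarily close to it, again by Dirichlet's theorem. So $c$ vanishes on no ray.
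\end{proof}

A linear change of variables turns the lattice into $h\Z^n$. \emph{From now on, $U=U_h:=h\Z^n\setminus\{0\}$, the cost $c$ is a fixed norm with $c_0|\xi|\le c(\xi)\le c_1|\xi|$, and \textbf{H1} holds.} Assumption \textbf{H2} is then automatic. Our additional assumption is the following.
\begin{itemize}
\item[\textbf{H3}] There are $\kappa>0$ and $L\ge0$ such that, for all $\theta\in[1,2]$, $\eta\in V$ and $x\in\R^n$:
\begin{itemize}
\item[(a)] $\theta\eta\in V$ and $\chi(\theta\eta)\le\theta\chi(\eta)-\kappa(\theta-1)$;
\item[(b)] $|b(\theta x)-b(x)|+|f(\theta x)-f(x)|\le L(\theta-1)$.
\end{itemize}
\end{itemize}
Part (a) says that $\chi-\kappa$ satisfies \textbf{H2} for dilations. It holds when $V$ is a cone and $\chi$ is a fixed cost $\kappa$ plus a nonnegative cost that is proportional, or concave, along rays. Part (b) holds when $b$ and $f$ are constant outside a ball.

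\subsection{Impulse Controls Game Problem}

A control has nondecreasing impulse times in $[0,+\infty]$ and a finite total discounted cost. It therefore has finitely many impulses in each bounded interval. A strategy maps the opponent's controls to one's own. As in \cite{C13}, it is non-anticipative: controls with the same impulses in $[0,t]$ receive responses with the same impulses in $[0,t]$. With $\alpha$ and $\beta$ ranging over the strategies of the maximizer and the minimizer,
\[
V_h^-(x)=\inf_\beta\sup_{\bu}J(x;\bu,\beta(\bu)),\qquad V_h^+(x)=\sup_\alpha\inf_{\bv}J(x;\alpha(\bv),\bv).
\]

\subsection{The Two Quasi-Variational Inequalities}

Subsolutions and supersolutions are bounded and continuous. They are understood in the viscosity sense of \cite{ELM}: test functions are $C^1$, and the nonlocal operators act on the function itself. We denote by $(Q_h)$ equation \eqref{classic} with $U=U_h$. The supremum in $\Hc$ is attained, since $U_h$ is discrete and $c$ is coercive.

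The number $\Fc(p)$ has the sign of $1-c^\circ(p)$. This is clear when $c^\circ(p)\ne1$. When $c^\circ(p)=1$, the nonnegative Lipschitz function $c(\xi)-p\cdot\xi$ vanishes on a ray, and points of $U_h$ come arbitrarily close to that ray. Thus, for every $h$, equation \eqref{new} is equivalent to
\begin{equation*}
\max\bigl\{\min[\lambda v-b\cdot Dv-f,\ 1-c^\circ(Dv)],\ v-\Hx v\bigr\}=0.\tag{$Q_0$}
\end{equation*}

\subsection{Preliminary Results}

The infimum in \eqref{omega} is Lipschitz in $p$, so the maximum is attained. The function $\omega$ is nondecreasing, and we set $\omega(0)=0$.

\begin{proposition}\label{size}
Let $0<h\le1$. For every norm, $c_0h\le\omega(h)\le Ch^{1/2}$. If the unit ball of $c$ is a polytope with vertices in rational directions, then $\omega(h)\le Ch$. If $c$ is the $\ell^q$ norm with $1<q<\infty$ and $n\ge2$, then
\[
C^{-1}h^{\vartheta/(\vartheta+1)}\le\omega(h)\le Ch^{\vartheta/(\vartheta+1)},\qquad\vartheta=\min(q,2).
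\]
\end{proposition}

\begin{proof}
The bound $\omega(h)\ge c_0h$ is immediate. For a polytope, choose $k$ in the direction of a vertex that maximizes $p$.

Let $c^\circ(p)=1$, and choose $e$ with $c(e)=p\cdot e=1$. For $t\ge2c_1\sqrt n\,h$, take $\xi=te+w\in h\Z^n$ with $|w|\le\sqrt n\,h$. Then $t/2\le c(\xi)\le3t/2$, and
\[
c(\xi)-p\cdot\xi=t\,[c(e+w/t)-1-p\cdot w/t]\le Ct(h/t)^\vartheta .
\]
This holds with $\vartheta=1$ for every norm. It holds with $\vartheta=\min(q,2)$ for $\ell^q$, because $p=Dc(e)$ and $Dc$ is $(\vartheta-1)$-H\"older on $\{\frac12\le c\le\frac32\}$. Taking $t$ of order $h^{\vartheta/(\vartheta+1)}$ gives the upper bounds.

For the last lower bound we may assume that $\delta:=h^{1/(\vartheta+1)}\le\frac12$. Let $A(t)=(1+|t|^q)^{1/q}$. Put $t_0=0$ if $q\le2$ and $t_0=1$ if $q>2$. On $(t_0,t_0+2\delta)$,
\[
A''(t)=(q-1)t^{q-2}(1+t^q)^{1/q-2}\ge C^{-1}\delta^{\vartheta-2}.
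\]
Let $t_*=t_0+\delta$, $p=Dc(1,t_*,0,\dots,0)$ and $a=(1-A'(2))/2>0$. Then $0\le p_1\le1$ and $0\le p_2=A'(t_*)\le1-2a$. Let $k\in\Z^n\setminus\{0\}$.

If $k_1>1/(2\delta)$, then $hc(k)\ge\delta^\vartheta/2$. If $k_1\le ac(k)$, then $p\cdot k\le(1-a)c(k)$. Otherwise $ac(k)<k_1\le1/(2\delta)$, so $t=k_2/k_1$ lies outside $(t_0,t_0+2\delta)$. By convexity,
\[
c(k)-p\cdot k\ge k_1\bigl[A(t)-A(t_*)-A'(t_*)(t-t_*)\bigr]\ge C^{-1}c(k)\,\delta^\vartheta .
\]
In all three cases the bracket in \eqref{omega} is at least $C^{-1}\delta^\vartheta$.
\end{proof}

The next lemma will bound the values in our examples. It needs no continuity.

\begin{lemma}\label{verif}
Let $b=0$ and $\lambda=1$, let $w$ be bounded, and put $\chi(0)=0$.
\begin{itemize}
\item[(i)] Suppose $w\le\Hx w$, and that each $x$ admits $\xi\in h\Z^n$ with $w(x)+c(\xi)\le w(x+\xi)\le f(x+\xi)$. Then $V_h^+\ge w$.
\item[(ii)] Suppose $w\ge\Hc w$, and that each $x$ admits $\eta\in V\cup\{0\}$ with $w(x)-\chi(\eta)\ge w(x+\eta)\ge f(x+\eta)$. Then $V_h^-\le w$.
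\end{itemize}
\end{lemma}

\begin{proof}
For (i), let $t_0=0$, and let $t_1<t_2<\cdots$ be the positive impulse times of the minimizer. At time $t_j+\eps2^{-j}$, provided this is before $t_{j+1}$, the maximizer plays the jump assigned to the current state (nothing if it is $0$). This rule is non-anticipative, and the players never act together. Each response costs at most $\osc w$, so the total discounted cost is finite.

Consider the payoff accumulated on $[0,t]$ plus $e^{-t}w(y(t))$. It does not decrease at any impulse. Between impulses its derivative is $e^{-t}(f-w)(y(t))$, which is nonnegative outside a set of times of measure at most $2\eps$. Hence $J\ge w(x)-2\eps\|f-w\|$. Exchanging the players proves (ii).
\end{proof}

\section{Dynamic Programming and the Classic HJBI QVI}

Apart from \eqref{liph}, the following theorem is in Sections 2--4 of \cite{ELM}. We include a proof so as not to depend on that paper.

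\begin{theorem}\label{dpp}
Let $Z$ be $V_h^-$ or $V_h^+$. Then $\inf f\le\lambda Z\le\sup f$, and $Z$ is uniformly continuous with a modulus independent of $h$. It solves $(Q_h)$, and
\begin{equation}\label{liph}
Z(x+\xi)\le Z(x)+c(\xi)\qquad(x\in\R^n,\ \xi\in h\Z^n).
\end{equation}
\end{theorem}

\begin{proof}
The bounds follow by keeping one player idle. Under the same controls, two trajectories satisfy $|y_x(t)-y_{x'}(t)|\le e^{C_bt}|x-x'|$. Therefore
\[
|Z(x)-Z(x')|\le\int_0^\infty e^{-\lambda t}\min\{C_fe^{C_bt}|x-x'|,\osc f\}\,dt .
\]
The minimizer may add an impulse $\eta$ at time $0$, which discards the maximizer's impulses at that time. What remains is the game from $x+\eta$, so $Z\le\Hx Z$.

\textbf{Step 1: restarting.} Call one player the leader. Fix $T\ge0$, $\delta>0$ and a control for the leader. Let $t$ be the first time at which someone acts, or $T$ if that is earlier. Let $t'$ be the earlier of $t+\delta$ and the opponent's first impulse time after $t$. The leader follows the fixed control on $[0,t]$ and is idle on $(t,t')$. We claim that the leader can then secure, up to any $\eps>0$, the payoff accumulated on $[0,t')$ plus $e^{-\lambda t'}Z(y(t'-))$.

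A leader who uses strategies switches at $t'$ to an $\eps$-optimal strategy for the state $y(t'-)$, which is a non-anticipative rule. A leader who uses controls knows the opponent's strategy, and hence $t$ and $t'$. Changing the control on $[t',\infty)$ does not affect the play before $t'$. The opponent's response on $[t',\infty)$ is a strategy for the game from $y(t'-)$, and the leader picks an $\eps$-best reply. This proves the claim.

Let $\delta\to0$. By uniform continuity, the leader secures, up to any error, the payoff on $[0,t]$ plus $e^{-\lambda t}Z(y(t))$.

\textbf{Step 2: the equation.} Let $X_t$ be the uncontrolled trajectory from $x$, and let $I(t)=\int_0^te^{-\lambda s}f(X_s)\,ds$.

Suppose $Z(x)>\Hc Z(x)$, and take the minimizer as an idle leader. If the maximizer acts at $t\le T$, the outcome is at most
\[
I(t)+e^{-\lambda t}\max\{\Hc Z(X_t),\ Z(X_t)-c_0h\},
\]
where the second term covers simultaneous impulses with zero sum. For small $T$ this stays below $Z(x)$ by a fixed margin. Hence $Z(x)\le I(T)+e^{-\lambda T}Z(X_T)$.

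Suppose $Z(x)<\Hx Z(x)$, and take the maximizer as leader. If the minimizer acts at $t\le T$, then $Z\le\Hx Z$ shows that the outcome is at least $I(t)+e^{-\lambda t}\Hx Z(X_t)$. For small $T$ this exceeds $Z(x)$ by a fixed margin. The idle control gives $Z(x)\ge I(T)+e^{-\lambda T}Z(X_T)$. One impulse at time $T=0$ gives $Z(x)\ge\Hc Z(x)$.

Inserting a test function and letting $T\to0$ yields both viscosity inequalities.

\textbf{Step 3: proof of \eqref{liph}.} Fix $\xi\in U_h$ and let $d(x)=Z(x+\xi)-c(\xi)-Z(x)$. If $d(x)>0$, Step 2 gives $Z(x)=\Hx Z(x)$. Choose $\eta$ with $Z(x)\ge Z(x+\eta)+\chi(\eta)-\eps$. Since $Z(x+\xi)\le Z(x+\xi+\eta)+\chi(\eta)$, we get
\[
d(x+\eta)\ge d(x)-\eps,\qquad Z(x+\eta)\le Z(x)-\chi_0+\eps .
\]
Iterating with errors whose sum is less than $d(x)$ contradicts the boundedness of $Z$.
\end{proof}

\section{Comparison Theorems and Upper Bounds}

Throughout this section we assume \textbf{H3}. Let $u$ be a subsolution of $(Q_{h'})$ and $v$ a supersolution of $(Q_h)$, where $h,h'\ge0$ and $\|u\|,\|v\|\le M$. For $0<\eps\le1$ put
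\[
\sigma=\min\Bigl\{1,\frac{\kappa}{4(1+2M)}\Bigr\},\qquad\theta=1+\eps,\qquad\mu=\frac{1+\sigma\eps}{\theta}\in[\tfrac12,1].
\]
Given a nonnegative $\varphi\in C^1(\R^n)$, define
\[
\Phi(x,y)=\mu u(x)-v(y)-\varphi(x/\theta-y).
\]
The dilation takes care of the minimizer's obstacle. It also leaves a margin $\mu\theta-1=\sigma\eps$, which we will use for the maximizer.

\begin{lemma}\label{double}
Let $0<\nu<\min\{1,\kappa\eps/8\}$. There are points $x,y$ and vectors $P_1,P_2$ with the following properties, where $z=x/\theta-y$ and $P=D\varphi(z)$.
\begin{itemize}
\item[(a)] $\Phi(x,y)\ge\sup\Phi-\nu$, and $|P_i-P|\le\nu$ for $i=1,2$.
\item[(b)] If $h>0$, then $v(y)\ge\Hc v(y)$. If $h=0$, then $c^\circ(P_2)\le1$.
\item[(c)] Suppose that $h'>0$ and $u(x)>\Hc u(x)$, or that $h'=0$ and $c^\circ(P_1)<1+\sigma\eps$. Then, for every $\bar x\in\R^n$,
\begin{multline*}
\lambda\bigl[\mu u(\theta\bar x)-v(\bar x)-\varphi(0)\bigr]\le(C_f+C_b|P|)\,|z|\\
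+\eps(1+|P|)(L+\|b\|+\|f\|)+\nu(\lambda+2\|b\|).
\end{multline*}
\end{itemize}
\end{lemma}

\begin{proof}
Choose $(x_1,y_1)$ with $\Phi(x_1,y_1)\ge\sup\Phi-\nu$. Let $(x,y)$ maximize
\[
\Phi(x,y)-\tfrac\nu2\sqrt{1+|x-x_1|^2+|y-y_1|^2}.
\]
Then $\Phi(x,y)\ge\Phi(x_1,y_1)$. Moreover, $u$ has an upper test function at $x$ with gradient $P_1/(\mu\theta)$, and $v$ has a lower test function at $y$ with gradient $P_2$, where $|P_i-P|\le\nu$. This gives (a).

Suppose $v(y)\ge\Hx v(y)$, and choose $\eta$ with $v(y)\ge v(y+\eta)+\chi(\eta)-\nu$. Then $\chi(\eta)\le2M+1$, and \textbf{H3}(a) gives
\[
\mu\chi(\theta\eta)\le(1+\sigma\eps)\chi(\eta)-\mu\kappa\eps\le\chi(\eta)-\kappa\eps/4 .
\]
Since $u$ is a subsolution, $u(x)\le u(x+\theta\eta)+\chi(\theta\eta)$. Hence
\[
\Phi(x+\theta\eta,y+\eta)-\Phi(x,y)\ge\kappa\eps/4-\nu>\nu,
\]
contradicting (a). So $v(y)<\Hx v(y)$. The supersolution property now gives (b), together with $\lambda v(y)\ge b(y)\cdot P_2+f(y)$.

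Under the hypothesis of (c) we also have $\lambda\mu u(x)\le b(x)\cdot P_1/\theta+\mu f(x)$. Because $x=\theta(y+z)$, \textbf{H3}(b) gives
\[
|b(x)/\theta-b(y)|\le\eps(L+\|b\|)+C_b|z|,\qquad|\mu f(x)-f(y)|\le\eps(L+\|f\|)+C_f|z| .
\]
Subtract the two differential inequalities and use $\Phi(\theta\bar x,\bar x)\le\mu u(x)-v(y)+\nu$.
\end{proof}

\subsection{Distance to the Solution of the New HJBI QVI}

\begin{proposition}\label{key}
If $\omega(h)<r\le\sigma/4$, then
\[
u\bigl((1+4r/\sigma)x\bigr)\le v(x)+Cr\qquad(x\in\R^n),
\]
where $C$ depends only on $M$ and the data, and not on $h$, $h'$ or $r$. In particular, $u\le v$ when $h=0$.
\end{proposition}

\begin{proof}
\textbf{Step 1: the penalization.} If $h=0$, let $N=c$ and $\tau=r^2$.

If $h>0$, let $\tau=\min\{r^2,rc_0h/8\}$, and let $B$ be the convex hull of the points $\xi/c(\xi)$ with $\xi\in U_h$ and $c(\xi)<r$. By \eqref{omega}, the support function of $B$ lies between $(1-r)c^\circ$ and $c^\circ$. Its gauge $N$ therefore satisfies $c\le N\le c/(1-r)$. We claim that
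\begin{equation}\label{descent}
N(z)\ge(n+1)r\quad\Longrightarrow\quad N(z-\xi)\le N(z)-c(\xi)\ \text{ for some }\xi\in U_h .
\end{equation}
By Carath\'eodory's theorem, $z=\sum_{i=0}^nt_i\xi_i/c(\xi_i)$ with $t_i\ge0$, $\sum t_i=N(z)$, $\xi_i\in U_h$ and $c(\xi_i)<r$. Some $t_i$ is at least $r$, and then $\xi=\xi_i$ satisfies \eqref{descent}.

In both cases let $N_\tau$ be a mollification of $N$ with $\|N_\tau-N\|\le\tau$. Take $\varphi=(1+r)N_\tau$ and $\eps=4r/\sigma$. The function $\varphi$ is convex, and since $r\le\frac14$,
\begin{equation}\label{slope}
\varphi(z+\zeta)-\varphi(z)\le(1+3r)\,c(\zeta)\qquad(z,\zeta\in\R^n).
\end{equation}
Apply Lemma \ref{double} with $\nu$ small. By \eqref{slope}, $c^\circ(P)\le1+3r$ and $|P|\le2c_1$.

\textbf{Step 2: the hypothesis of (c) holds.} If $h'=0$, then $c^\circ(P_1)\le1+3r+\nu/c_0<1+4r=1+\sigma\eps$. If $h'>0$ and $u(x)\le u(x+\xi)-c(\xi)$ for some $\xi\in U_{h'}$, then \eqref{slope} gives
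\[
\Phi(x+\xi,y)-\Phi(x,y)\ge\Bigl(\mu-\frac{1+3r}\theta\Bigr)c(\xi)\ge\frac{rc_0h'}2>\nu,
\]
which is impossible.

\textbf{Step 3: $|z|\le Cr$.} Let $h>0$ and suppose $N(z)\ge(n+1)r$. With $\xi$ from \eqref{descent}, part (b) gives
\[
\Phi(x,y+\xi)-\Phi(x,y)\ge-c(\xi)+(1+r)c(\xi)-4\tau\ge rc_0h/2>\nu .
\]
This is impossible, so $|z|\le(n+1)r/c_0$. If $h=0$, convexity and (b) give
\[
(1+r)c(z)-4\tau\le\varphi(z)-\varphi(0)\le P\cdot z\le c(z)+\nu|z| .
\]
Hence $|z|\le8r/c_0$ once $\nu\le rc_0/2$.

Now apply (c), using $\varphi(0)\le2\tau\le r$ and $1-\mu\le\eps$, and let $\nu\to0$. When $h=0$, we may also let $r\to0$.
\end{proof}

\begin{theorem}\label{rate}
Under \textbf{H3}, the new HJBI QVI has a unique bounded continuous viscosity solution $W$. There is a constant $C$ such that, for all sufficiently small $h>0$,
\[
0\le W(x)-V_h^\pm(x)\le C(1+|x|)\,\omega(h)\qquad(x\in\R^n).
\]
\end{theorem}

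\begin{proof}
Uniqueness follows from Proposition \ref{key}. Define $W=\sup_{h>0}V_h^-$, which is bounded and uniformly continuous by Theorem \ref{dpp}.

\textbf{Step 1: the estimate.} Take $M=\|f\|/\lambda$, $r=2\omega(h)$ and $\theta_h=1+4r/\sigma$. For small $h$, all $h'>0$ and any choice of signs, Proposition \ref{key} gives $V_{h'}^\pm(\theta_hx)\le V_h^\pm(x)+C\omega(h)$. Letting $h\to0$ shows that $V_{h'}^+\le W$. Taking the supremum over $h'$ shows that
\begin{equation}\label{dil}
W(\theta_hx)\le V_h^\pm(x)+C\omega(h).
\end{equation}
Thus $V_h^\pm\to W$ locally uniformly. Passing to the limit in \eqref{liph} gives
\begin{equation}\label{lip}
W(x+\xi)\le W(x)+c(\xi)\qquad(x,\xi\in\R^n).
\end{equation}
Together, \eqref{dil} and \eqref{lip} prove the estimate. We write $Z_h=V_h^-$ below.

\textbf{Step 2: $W$ is a supersolution.} By \eqref{lip}, the gradient $P$ of any lower test function satisfies $c^\circ(P)\le1$. By \eqref{dil} and \textbf{H3}(a),
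\[
\Hx Z_h(y)\ge\theta_h^{-1}\,\Hx W(\theta_hy)-C\omega(h)\qquad(y\in\R^n).
\]
So if $W(x)<\Hx W(x)$, then $Z_h<\Hx Z_h$ on a fixed neighbourhood of $x$ for small $h$. There $Z_h$ is a viscosity supersolution of $\lambda v-b\cdot Dv-f=0$. By stability, so is $W$.

\textbf{Step 3: $W$ is a subsolution.} The inequality $W\le\Hx W$ passes to the limit. Let $W-\psi$ have a strict local maximum at $x$, and suppose $c^\circ(D\psi(x))<1$. On a fixed small ball around $x$, the function $Z_h-\psi$ has a maximum point $x_h$, and $x_h\to x$. It suffices to show that $Z_h(x_h)>\Hc Z_h(x_h)$ for small $h$. Then the linear inequality holds at $x_h$ and passes to the limit.

Suppose instead that, along a subsequence, $Z_h(x_h+\xi_h)\ge Z_h(x_h)+c(\xi_h)$ with $\xi_h\in U_h$. The $\xi_h$ are bounded, and we may assume $\xi_h\to\xi$. If $\xi=0$, then
\[
c(\xi_h)\le\psi(x_h+\xi_h)-\psi(x_h)=D\psi(x)\cdot\xi_h+o(|\xi_h|).
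\]
If $\xi\ne0$, then $W(x+\xi)\ge W(x)+c(\xi)$. By \eqref{lip}, $W(x+t\xi)\ge W(x)+tc(\xi)$ for $0\le t\le1$, so $D\psi(x)\cdot\xi\ge c(\xi)$. Both cases contradict $c^\circ(D\psi(x))<1$.
\end{proof}

\subsection{Distance between the Two Value Functions}

When $u$ and $v$ use the same lattice, we can let $\eps\to0$ with $h$ fixed. This gives a better bound.

\begin{theorem}\label{gap}
Assume \textbf{H3} and let $h>0$. If $u$ is a subsolution and $v$ a supersolution of $(Q_h)$, with $\|u\|,\|v\|\le M$, then $u\le v+Ch$. The constant depends only on $n,c,\kappa,\lambda,C_b,C_f$ and $M$. In particular, $\|V_h^+-V_h^-\|\le Ch$.
\end{theorem}

\begin{proof}
Let $P^*=\sqrt n\,(c_1+1)$. Fix $K\ge\sqrt n$ and $A\ge1$ such that
\[
\sigma c_0K/2-(c_1+P^*)\sqrt n\ge\sigma c_0/2,\qquad A\ge8K^2/(\sigma c_0).
\]
Apply Lemma \ref{double} with $\varphi(z)=|z|^2/(2Ah)$, $\nu=\eps^2$ and $\eps$ small, so that $P=z/(Ah)$. The terms $O(\eps)$ below may depend on $h$.

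By (a) and (b), every $\zeta\in U_h$ satisfies $\nu\ge-c(\zeta)+P\cdot\zeta-|\zeta|^2/(2Ah)$. Taking $\zeta=\pm he_i$ gives $|P|\le P^*$, and hence $|z|\le P^*Ah$.

Suppose $u(x)\le u(x+\xi)-c(\xi)$ for some $\xi\in U_h$. Then $c_0h\le c(\xi)\le2M$. Comparing $\Phi(x+\xi,y+\zeta)$ with $\Phi(x,y)$ gives
\begin{equation}\label{joint}
\nu\ge\mu c(\xi)-c(\zeta)-P\cdot(\xi/\theta-\zeta)-\frac{|\xi/\theta-\zeta|^2}{2Ah}\qquad(\zeta\in h\Z^n).
\end{equation}
First take $\zeta=\xi$ and divide by $\eps/\theta$. Since $\mu-1=-(1-\sigma)\eps/\theta$, we obtain $P\cdot\xi\le(1-\sigma)c(\xi)+O(\eps)$. For small $\eps$, therefore,
\begin{equation}\label{slack}
c(\xi)-P\cdot\xi\ge\sigma c(\xi)/2 .
\end{equation}

Next we shorten the jump. If $|\xi|\le Kh$, let $w=\xi$. Otherwise let $w\in h\Z^n$ lie within $\sqrt n\,h$ of $t\xi$, where $t=Kh/|\xi|$. In the second case,
\[
c(\xi)-c(\xi-w)-P\cdot w\ge t\,[c(\xi)-P\cdot\xi]-(c_1+P^*)\sqrt n\,h .
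\]
By \eqref{slack} and the choice of $K$, in both cases $|w|\le2Kh$ and
\[
c(\xi)-c(\xi-w)-P\cdot w\ge\sigma c_0h/2 .
\]
But \eqref{joint} with $\zeta=\xi-w$ bounds the left side by $|w|^2/(2Ah)+O(\eps)\le\sigma c_0h/4+O(\eps)$. This is a contradiction for small $\eps$.

Hence $u(x)>\Hc u(x)$, and (c) applies. Letting $\eps\to0$ gives $\lambda(u-v)\le(C_f+C_bP^*)P^*Ah$. The last assertion follows from Theorem \ref{dpp}.
\end{proof}

\section{Lower Bounds}

\subsection{The Rate $\omega(h)$ Is Attained for Every Norm}

Fix a norm $c$, a discount rate $\lambda$, and $(V,\chi)$ satisfying \textbf{H1} and \textbf{H3}(a). Let $0<s\le\min\{1,\chi_0/7\}$, and put
\[
m(x)=\frac{c(-x)}s,\qquad E(t)=\frac{|\min(t,5)^2-1|}8\quad(t\ge0).
\]
Let $\mathcal G_s$ be the game with data
\[
b_s(x)=\lambda x\,\min\{1,(6-m(x))_+\},\qquad f_s(x)=-2\lambda s\,E(m(x)).
\]
These functions are Lipschitz and constant outside a ball, so \textbf{H3} holds. Also $-6\lambda s\le f_s\le0$. The running gain vanishes on the compact set $\Sigma_s=\{m=1\}$, and the drift carries the state radially away from $\Sigma_s$. Every direction of correction is thus needed somewhere on $\Sigma_s$.

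\begin{theorem}\label{lower}
In the game $\mathcal G_s$ we have $W\ge-s$ on $\Sigma_s$. For every $h>0$ there is a point $x_h\in\Sigma_s$ such that
\[
V_h^\pm(x_h)\le-s-\frac s{64}\min\{1,\omega(h/s)\}.
\]
In particular, $\max_{\Sigma_s}(W-V_h^\pm)\ge s\,\omega(h)/64$ for all small $h$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the bound on $W$.} Fix $x_0\in\Sigma_s$ and let $u(x)=\max\{-s-c(x_0-x),-6s\}$. Since $\osc u\le\chi_0$, we have $u\le\Hx u$. Let $P$ be the gradient of an upper test function at $x$.
\begin{itemize}
\item If $u(x)=-6s$, then $x$ minimizes $u$. So $P=0$, and $\lambda u(x)\le f_s(x)$.
\item If $u(x)>-6s$ and $x\ne x_0$, moving towards $x_0$ gives $P\cdot(x_0-x)\ge c(x_0-x)$. So $c^\circ(P)\ge1$.
\item If $x=x_0$, then $\lambda u-b_s\cdot P-f_s=-\lambda s-\lambda P\cdot x_0\le\lambda s\,(c^\circ(P)-1)$.
\end{itemize}
Thus $u$ is a subsolution of $(Q_0)$, and Proposition \ref{key} gives $W(x_0)\ge-s$.

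\textbf{Step 2: a barrier.} Let $\gamma=\min\{1,\omega(h/s)\}/32$, and let $p$ attain the maximum that defines $\omega(h/s)$. Every $\xi\in U_h$ then satisfies
\begin{equation}\label{alt}
p\cdot\xi\le(1-16\gamma)c(\xi)\qquad\text{or}\qquad c(\xi)\ge16\gamma s .
\end{equation}
The norm $\tilde c(\xi)=\max\{c(\xi),(1+\gamma)p\cdot\xi\}$ lies between $c$ and $(1+\gamma)c$. Define
\[
\Gamma(t)=1+\int_1^t\Bigl(1-\frac{|\tau-1|}4\Bigr)_+d\tau,\qquad\tilde m(x)=\frac{\tilde c(-x)}s,\qquad g(x)=s\Bigl[\frac{3\gamma}8-\Gamma(\tilde m(x))\Bigr].
\]
The function $g$ is bounded. Direct computation gives $\Gamma(t)-t\Gamma'(t)=E(t)$ for $t\ge0$.

\textbf{Step 3: impulses.} We claim that $g(x+\xi)-g(x)\le c(\xi)$ for $\xi\in U_h$. We have $\tilde m(x)\le\tilde m(x+\xi)+\tilde c(\xi)/s$ and $0\le\Gamma'\le1$. In the first case of \eqref{alt}, $\tilde c(\xi)=c(\xi)$ and the claim follows.

In the second case put $\ell=(1+\gamma)c(\xi)/s\ge16\gamma$. Over an interval of length $\ell$, the function $\Gamma$ increases by at most $\ell-\ell^2/16\le(1-\gamma)\ell$ if $\ell\le8$, and by at most $4$ if $\ell>8$. Both bounds are at most $\ell/(1+\gamma)=c(\xi)/s$, which proves the claim.

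\textbf{Step 4: the flow.} Let $a=\min(m,5)$ and $\tilde a=\min(\tilde m,5)$. Since $a\le\tilde a\le(1+\gamma)a$, we have
\[
0\le\tilde a^2-a^2\le3\gamma a^2\le3\gamma+|a^2-1| .
\]
Hence $E(\tilde m)\le2E(m)+3\gamma/8$. Uncontrolled trajectories $X_t$ are radial, and $b_s(x)=\lambda x$ wherever $\Gamma'(\tilde m(x))\ne0$. Therefore $\frac d{dt}g(X_t)=-\lambda s\,\tilde m\,\Gamma'(\tilde m)$, and
\[
\frac d{dt}g(X_t)-\lambda g(X_t)+f_s(X_t)=\lambda s\Bigl[E(\tilde m)-\frac{3\gamma}8-2E(m)\Bigr]\le0 .
\]

\textbf{Step 5: conclusion.} Keep the minimizer idle. By Steps 3 and 4, the accumulated payoff plus $e^{-\lambda t}g(y(t))$ is nonincreasing, whatever the maximizer does. Hence $V_h^\pm\le g$. Choose $e$ with $c(e)=p\cdot e=1$, and set $x_h=-se\in\Sigma_s$. Then $\tilde m(x_h)=1+\gamma$, and
\[
g(x_h)=s\Bigl[\frac{3\gamma}8-1-\gamma+\frac{\gamma^2}8\Bigr]\le-s-\frac{s\gamma}2 .\qedhere
\]
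\end{proof}

By Proposition \ref{key}, neither value function of $\mathcal G_s$ is a supersolution of the new QVI. This holds for every norm and every $h>0$.

\subsection{No Other Gradient Constraint Does Better}

One might hope to improve the rate by adapting the differential term to the lattice. For an arbitrary function $G:\R^n\to[-\infty,+\infty]$, consider
\begin{equation}\label{anyG}
\max\bigl\{\min[\lambda v-b\cdot Dv-f,\ G(Dv)],\ v-\Hx v\bigr\}=0 .
\end{equation}
The function $G$ may depend on $h,c,\chi$ and $\lambda$. We require only that, like $\Fc$, it does not depend on $b$ and $f$.

\begin{theorem}\label{nogo}
Let $c,\lambda,V,\chi,s$ be as in Theorem \ref{lower}. Suppose that $C_0^{-1}h^\alpha\le\omega(h)\le C_0h^\alpha$ on $(0,1]$ for some $\alpha>0$, as holds for every $\ell^q$ norm. Then there is $a\in(0,1)$ such that, for all small $h$ and every $G$, at least one of the following holds.
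\begin{itemize}
\item[(i)] For $\mathcal G_s$, equation \eqref{anyG} has no solution within uniform distance $\omega(h)$ of $V_h^-$ or of $V_h^+$.
\item[(ii)] For $\mathcal G_{as}$, equation \eqref{anyG} has a solution at uniform distance at least $a\,\omega(h)$ from both $V_h^-$ and $V_h^+$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose (i) fails, and let $w$ be such a solution. For small $h$ we have $\osc w\le6s+2\omega(h)<\chi_0$, so $w<\Hx w$ everywhere. The same holds for $w_a(x)=aw(x/a)$. Since $b_{as}(x)=ab_s(x/a)$ and $f_{as}(x)=af_s(x/a)$, the function $w_a$ solves \eqref{anyG} for $\mathcal G_{as}$.

By Theorems \ref{rate} and \ref{lower} for $\mathcal G_s$, we have $w\ge-s-C_1\omega(h)$ on $\Sigma_s$, with $C_1$ independent of $a$, $h$ and $G$. Thus $w_a\ge-as-aC_1\omega(h)$ on $\Sigma_{as}$. For small $h$, Theorem \ref{lower} for $\mathcal G_{as}$ gives a point of $\Sigma_{as}$ at which
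\[
w_a-V_h^\pm\ge a\Bigl[\frac s{64}\,\omega\Bigl(\frac h{as}\Bigr)-C_1\omega(h)\Bigr]\ge a\Bigl[\frac{s\,(as)^{-\alpha}}{64C_0^2}-C_1\Bigr]\omega(h).
\]
Choose $a$ so small that the last bracket is at least $1$.
\end{proof}

\subsection{A Gap of Order $h$ Occurs}

\begin{theorem}\label{gaplower}
Let $c\ge|\cdot|_\infty$ and $c(\pm e_1)=1$, as for every $\ell^q$ norm. Take $b=0$, $\lambda=1$, $V=\R^n\setminus\{0\}$, $\chi\equiv1$ and $f(x)=2\min\{|x|_\infty,1\}$. Then \textbf{H1}, \textbf{H2} and \textbf{H3} hold, and
\[
V_h^+(0)-V_h^-(0)\ge h\qquad\text{whenever }1/h\in\mathbb N .
\]
\end{theorem}

\begin{proof}
The assumptions hold with $\kappa=1$. Define
\[
w^+(x)=1+\min\{h\lfloor|x_1|/h\rfloor,1\},\qquad w^-(x)=1-h+\min\{h\lceil|x|_\infty/h\rceil,1\}.
\]
Since $\osc w^+=1$, we have $w^+\le\Hx w^+$. If $|x_1|\ge1$, then $w^+(x)=f(x)=2$. Otherwise, the jump of length $2-w^+(x)$ along $\pm e_1$, away from $\{x_1=0\}$, lies in $U_h$ and ends where $w^+=f=2$. Lemma \ref{verif}(i) gives $V_h^+(0)\ge1$.

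For $\xi\in U_h$ we have $w^-(x+\xi)-w^-(x)\le|\xi|_\infty\le c(\xi)$. If $|x|_\infty\le1-h$, then $w^-(x)\ge1-h+|x|_\infty\ge f(x)$. Otherwise $w^-(x)-1=w^-(0)\ge f(0)$, and we use $\eta=-x$. Lemma \ref{verif}(ii) gives $V_h^-(0)\le1-h$.
\end{proof}

\subsection{Neither Half of H3 Can Be Dropped}

In both examples $n=1$, $b=0$, $\lambda=1$, $c(\xi)=|\xi|$ and $V=\R\setminus\{0\}$. In both, $\sup\chi<2\inf\chi$, so $\chi$ is strictly subadditive and \textbf{H1} and \textbf{H2} hold.

\begin{example}[\textbf{H3} with $\kappa=0$]
Let $\chi(\eta)=\min\{\max\{1,|\eta|\},\frac32\}$, so that $\chi(\theta\eta)\le\theta\chi(\eta)$ for $\theta\ge1$. Let $f\ge0$ be Lipschitz, equal to $\frac32$ for $|x|\le\frac18$ and to $0$ for $|x|\ge\frac14$. For $t\in[\frac54,\frac32]$ put $w_t(x)=(t-|x|)_+$.

The function $w_t$ is $1$-Lipschitz with oscillation at most $\frac32$, so $w_t\le\Hx w_t$. For $|x|\le\frac14$, equality is attained by the outward jump of length $1$, which ends where $w_t\ge f$. For $|x|\ge\frac14$ we have $w_t\ge f$. Finally, $|w_t'|=1$ for $0<|x|<t$, and $w_t\le f$ at all other points. Hence every $w_t$ solves $(Q_0)$.

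Let $h\le\frac18$. Lemma \ref{verif}(ii) applies to $w_{5/4}$. Part (i) applies to $w_{3/2}$, using for $|x|<\frac32$ the jump of length $h\lfloor|x|/h\rfloor$ towards $0$. So $V_h^+(0)-V_h^-(0)\ge\frac14$.
\end{example}

\begin{example}[\textbf{H3}(a) with periodic data]
Let $d(x)=\operatorname{dist}(x,8\Z)$ and
\[
\chi(\eta)=\min\Bigl\{4,\max\Bigl\{8-|\eta|,\frac{1+|\eta|}2\Bigr\}\Bigr\},\qquad f=-d+\min\{1,(2-2d)_+\}.
\]
The ratio $(\chi(\eta)-\frac12)/|\eta|$ is nonincreasing in $|\eta|$, so \textbf{H3}(a) holds with $\kappa=\frac12$. For $t\in[0,1]$ put $w_t=t-d$.

We have $w_t(x)-w_t(x+\eta)\le d(\eta)\le\chi(\eta)$. For $x\in[-1,0]$ both inequalities are equalities with $\eta=5$, and for $x\in[0,1]$ with $\eta=-5$. The same is true modulo $8$. These jumps end in $\{d\ge1\}$, where $w_t\ge f$. Also $w_t\le f$ where $d\le\frac12$, we have $|w_t'|=1$ where $0<d<4$, and there is no upper test function where $d=4$. Hence every $w_t$ solves $(Q_0)$.

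Let $h\le\frac12$. Lemma \ref{verif}(ii) applies to $w_0$. Part (i) applies to $w_1$, using the jump of length $h\lfloor d(x)/h\rfloor$ towards a nearest point of $8\Z$. So $V_h^+-V_h^-\ge1$ everywhere.
\end{example}

In each example the new QVI has a continuum of solutions, and the gap between the two values does not vanish as $h\to0$.

\end{document}
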